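\documentclass[draftcls,onecolumn,12pt]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}

\newenvironment{proof}[1][Proof]{\begin{trivlist}
\item[\hskip \labelsep {\bfseries #1}]}{\hfill$\blacksquare$\end{trivlist}}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{\bf \Large A Graph-Free Proof of the NP-Completeness of Constrained
Input Selection for Structural Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \emph{constrained input selection} (CIS) problem asks whether at most $k$
columns of a given input pattern suffice to make a linear system structurally
controllable. Pequito, Kar and Aguiar proved that it is NP-complete. Both
halves of their proof, hardness and membership in NP, rest on the
graph-theoretic characterization of structural controllability. We prove the
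same theorem, for arbitrary patterns, directly from the Kalman rank condition.
For hardness, we keep their reduction from set covering and verify it with one
matrix identity. For membership in NP, we use a controllable realization as the
certificate: counting the roots of a polynomial in one variable shows that its
free entries can be taken in $\{1,\ldots,n^2+1\}$, where $n$ is the number of
states. No digraphs, matchings or results of structural systems theory are used.
\end{abstract}

\section{Introduction}

The designer of a large-scale control system often has a fixed list of
available actuators, and knows which variables interact without knowing how
strongly. It is then natural to ask how few of the listed actuators can make the
system controllable, using only the interaction pattern. This paper gives an
elementary account of why that question is computationally hard.

Consider the system
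\begin{equation}
\dot x(t)=Ax(t)+Bu(t),\qquad x(t)\in\mathbb R^n,\quad u(t)\in\mathbb R^p,
\label{system}
\end{equation}
with $n\ge1$, and two patterns $\bar A\in\{0,\star\}^{n\times n}$ and
$\bar B\in\{0,\star\}^{n\times p}$. A \emph{realization} of $(\bar A,\bar B)$ is
a pair $(A,B)$ obtained by replacing each star with a real number; we call these
numbers its \emph{free entries}. The pair $(\bar A,\bar B)$ is
\emph{structurally controllable} if at least one of its realizations is
controllable~\cite{Lin}. For $\mathcal J\subset\{1,\ldots,p\}$, write
$\bar B_{\mathcal J}$ for the submatrix of $\bar B$ formed by the columns
indexed by $\mathcal J$. The \emph{minimum constrained input selection} (minCIS)
problem and its decision version, the CIS problem, are the following.

\medskip
\noindent $\mathcal P_1$ Given $\bar A$ and $\bar B$, find a smallest set
$\mathcal J$ for which $(\bar A,\bar B_{\mathcal J})$ is structurally
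controllable, or report that there is none. \hfill $\diamond$

\medskip
\noindent $\mathcal P_1^d$ Given $\bar A$, $\bar B$ and an integer $k$, decide
whether $(\bar A,\bar B_{\mathcal J})$ is structurally controllable for some
$\mathcal J$ with $|\mathcal J|\le k$. \hfill $\diamond$
\medskip

Commault and Dion~\cite{CommaultDion} asked whether $\mathcal P_1$ can be solved
in polynomial time. Pequito, Kar and Aguiar~\cite[Theorem~1]{PKA} responded by
proving that $\mathcal P_1^d$ is NP-complete; see \cite{Moothedath} for
approximation algorithms and \cite{Survey} for a survey. Their proof, the
simplest we know of, is short because it quotes two results. The reduction is
justified by a criterion from \cite{Framework}, stated in terms of perfect
matchings and non-top linked strongly connected components. Membership in NP is
obtained from a polynomial test for structural controllability, cited from
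\cite{CommaultDion}. Both results derive from the structural controllability
theorem of Lin~\cite{Lin} and its multi-input
versions~\cite{ShieldsPearson,GloverSilverman}. A complete proof along these
lines therefore includes that theorem, together with algorithms for reachability
and bipartite matching.

We show that all of this can be dropped. The simplification is twofold: (i) for
the patterns produced by the reduction, one explicit realization is controllable
whenever any realization is; and (ii) membership in NP does not require a test
for structural controllability, because the certificate can contain a
controllable realization. Each point takes one paragraph to prove.

The ingredients have known sources. The reduction is exactly that of
\cite{PKA}. For numerical systems with distinct eigenvalues, the link between
controllability and covering was exploited by Olshevsky~\cite{Olshevsky}, who
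also uses the eigenvalues $1,2,3,\ldots$, and later in
\cite{Robust,BallottaJoseph}. These works argue through the
Popov--Belevitch--Hautus test, where we use Lagrange interpolation polynomials.
Viewing a minor of the controllability matrix as a polynomial in the free
entries is the usual way to show that controllability is generic; see, e.g.,
Zhang and Zhou~\cite[Proposition~1]{ZhangZhou}, who also connect structural
controllability with polynomial identity testing. Our root count is the
elementary grid form of the DeMillo--Lipton--Schwartz--Zippel
lemma~\cite{DeMilloLipton,Schwartz,Zippel}. The contribution here is the
observation that these elementary steps give the whole theorem. The results of
\cite{PKA} on special subclasses of $\mathcal P_1$ are not revisited.

Section~\ref{prelim} lists the three textbook facts that we use.
Section~\ref{main} contains the proof, Section~\ref{example} illustrates its two
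halves, and Section~\ref{conclusions} concludes.

\section{Preliminaries and Terminology}\label{prelim}

A decision problem is in NP if its ``yes'' instances, and only those, have
certificates of polynomial length that are accepted by a polynomial-time
verifier. It is NP-complete if, in addition, some NP-complete problem reduces to
it in polynomial time. We measure time in bit operations.

\begin{proposition}[\cite{Karp}]\label{cover}
The following \emph{set covering problem} is NP-complete: given
$\mathcal U=\{1,\ldots,n\}$, subsets
$\mathcal S_1,\ldots,\mathcal S_p\subset\mathcal U$ and an integer $k$, decide
whether $\bigcup_{j\in\mathcal J}\mathcal S_j=\mathcal U$ for some $\mathcal J$
with $|\mathcal J|\le k$. \hfill $\diamond$
\end{proposition}

\begin{proposition}[\cite{Edmonds}]\label{rank}
The rank of an integer matrix with entries written in binary can be computed in
polynomial time, by Gaussian elimination. \hfill $\diamond$
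\end{proposition}

From control theory we need only the Kalman rank condition.

\begin{proposition}[{\cite[Chapter~3]{Sontag}}]\label{kalman}
System \eqref{system} is controllable if and only if the matrix
\[
\mathcal C(A,B)=[\,B\ \ AB\ \ \cdots\ \ A^{n-1}B\,]
\]
has rank $n$. \hfill $\diamond$
\end{proposition}

A matrix with no columns has rank $0$, and $e_i$ denotes the $i$th standard
basis vector of $\mathbb R^n$.

\section{Main Results}\label{main}

We first prove that $\mathcal P_1^d$ is NP-complete, and then deduce that
$\mathcal P_1$ is NP-hard.

\begin{theorem}\label{npcomplete}
The CIS problem $\mathcal P_1^d$ is NP-complete. \hfill $\diamond$
\end{theorem}

\begin{proof}
\emph{Hardness.} Given a set covering instance, let
$\bar A=\mathrm{diag}(\star,\ldots,\star)$ be $n\times n$, let
$\bar B_{i,j}=\star$ exactly when $i\in\mathcal S_j$, and keep the same $k$.
This takes polynomial time. By Proposition~\ref{cover}, it suffices to show that
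$(\bar A,\bar B_{\mathcal J})$ is structurally controllable if and only if the
sets $\mathcal S_j$, $j\in\mathcal J$, cover $\mathcal U$.

Suppose some $i$ is not covered. In every realization $(A,B)$ of
$(\bar A,\bar B_{\mathcal J})$, row $i$ of $B$ is zero and $A$ is diagonal, so
row $i$ of $\mathcal C(A,B)$ is zero. Hence no realization is controllable.

Suppose every $i$ is covered. Take $A=\mathrm{diag}(1,\ldots,n)$ and set all
free entries of $B$ to $1$. For each $i$, some column $b$ of $B$ has $i$th entry
$1$. The diagonal matrix $\prod_{l\ne i}(A-lI)$, with $l$ ranging over
$\mathcal U\setminus\{i\}$, vanishes outside position $(i,i)$, so
\begin{equation}
\prod_{l\ne i}(A-lI)\,b=\Big(\prod_{l\ne i}(i-l)\Big)\,e_i\ne0 .
\label{identity}
\end{equation}
The left side is a linear combination of $b,Ab,\ldots,A^{n-1}b$. Thus the column
space of $\mathcal C(A,B)$ contains every $e_i$, and $(A,B)$ is controllable.

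\emph{Membership in NP.} Now let $\bar A$ and $\bar B$ be arbitrary, and put
$M=n^2+1$. A certificate consists of a set $\mathcal J$ and a realization
$(A,B)$ of $(\bar A,\bar B_{\mathcal J})$ with free entries in
$\{1,\ldots,M\}$. The verifier checks that it has this form, that
$|\mathcal J|\le k$, and that $\mathcal C(A,B)$ has rank $n$. For $r<n$, the
entries of $A^rB$ are integers between $0$ and $n^rM^{r+1}\le(nM)^n$, so they
have polynomially many bits. By Proposition~\ref{rank}, the verifier runs in
polynomial time. By Proposition~\ref{kalman}, it accepts only on ``yes''
instances.

Conversely, on a ``yes'' instance, take $\mathcal J$ with $|\mathcal J|\le k$
and a controllable realization $(A,B)$ of $(\bar A,\bar B_{\mathcal J})$. Fix a
nonzero $n\times n$ minor $\Delta$ of $\mathcal C(A,B)$. Regard one free entry
as a variable $t$, and hold the others fixed. Each entry of $\mathcal C(A,B)$
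has degree at most $n$ in $t$, so $\Delta$ is a polynomial in $t$ of degree at
most $n^2$. It is not the zero polynomial, since it is nonzero at the current
value of $t$. Hence $\Delta\neq0$ for some $t\in\{1,\ldots,M\}$; give the entry
that value. Doing this for each free entry in turn keeps $\Delta\ne0$ and ends
in a certificate that the verifier accepts.
\end{proof}

Solving $\mathcal P_1$ and comparing the size of the solution with $k$ decides
$\mathcal P_1^d$, which gives the following.

\begin{corollary}
The minCIS problem $\mathcal P_1$ is NP-hard. \hfill $\diamond$
\end{corollary}

\begin{remark}
Some authors require the free entries of a realization to be nonzero. The proof
covers this convention too, since the realizations it constructs have positive
free entries. It also covers discrete time, where reachability is given by the
same rank condition, and, after transposition, the selection of outputs for
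structural observability. \hfill $\diamond$
\end{remark}

\begin{remark}
The proof of membership does not use the independence of the free entries.
Suppose that each entry of $A$ and $B$ is an explicitly given affine function,
with integer coefficients, of real parameters $\theta_1,\ldots,\theta_q$, which
may be shared between entries. Then $\Delta$ still has degree at most $n^2$ in
each parameter, so the certificate can be $\mathcal J$ together with a point of
$\{1,\ldots,M\}^q$, and all numbers computed still have polynomially many bits.
This model contains $\mathcal P_1^d$, so input selection is NP-complete for it
as well. Here a deterministic polynomial test for structural controllability
would solve symbolic determinant identity testing~\cite{ZhangZhou}, and our
argument needs no such test. \hfill $\diamond$
\end{remark}

\section{Illustrative Example}\label{example}

For the reduction, let $\mathcal S_1=\{1,2\}$, $\mathcal S_2=\{2,3\}$ and
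$\mathcal S_3=\{3\}$. The selection $\mathcal J=\{2,3\}$ misses the element $1$,
so the first row of $\mathcal C(A,B)$ is zero in every realization. For the
cover $\mathcal J=\{1,2\}$, the proof takes $A=\mathrm{diag}(1,2,3)$ and the
columns $b_1=(1,1,0)^{\mathsf T}$, $b_2=(0,1,1)^{\mathsf T}$. Identity
\eqref{identity} reads
\[
(A-2I)(A-3I)b_1=2e_1,\quad (A-I)(A-3I)b_1=-e_2,\quad (A-I)(A-2I)b_2=2e_3,
\]
so this realization is controllable.

For the certificate, consider the realizations
\[
A=\begin{bmatrix}0&\alpha\\ \beta&0\end{bmatrix},\qquad
B=\begin{bmatrix}\gamma\\ \delta\end{bmatrix},\qquad
\Delta=\det\mathcal C(A,B)=\beta\gamma^2-\alpha\delta^2 .
\]
Start from the controllable point
$(\alpha,\beta,\gamma,\delta)=(\sqrt2,\pi,1,1)$. As a function of $\alpha$, the
minor is $\pi-\alpha$, so we may set $\alpha=1$. As a function of $\beta$, it is
now $\beta-1$, which excludes $\beta=1$ but allows $\beta=2$. The entries
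$\gamma$ and $\delta$ can stay as they are, and $(1,2,1,1)$ is a certificate.

\section{Conclusions and Further Research}\label{conclusions}

The NP-completeness of the CIS problem follows from the Kalman rank condition by
one matrix identity and one count of roots. The graph-theoretic characterization
gives more than this theorem needs, namely a deterministic polynomial test for a
given selection, and our argument does not supply such a test.

The proof also shows that every structurally controllable pattern has a
controllable realization with free entries in $\{1,\ldots,n^2+1\}$. At least $n$
values are sometimes necessary: with diagonal dynamics and a single input, two
equal diagonal entries make two rows of $\mathcal C(A,B)$ linearly dependent. We
have not tried to determine the smallest range that always suffices.

\begin{thebibliography}{99}

\bibitem{BallottaJoseph}
L.~Ballotta and G.~Joseph.
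\newblock Minimal actuator selection for linear time-invariant systems.
\newblock arXiv:2601.08338, 2026.

\bibitem{CommaultDion}
C.~Commault and J.-M. Dion.
\newblock Input addition and leader selection for the controllability of
graph-based systems.
\newblock {\em Automatica}, 49(11):3322--3328, 2013.

\bibitem{DeMilloLipton}
R.~A. DeMillo and R.~J. Lipton.
\newblock A probabilistic remark on algebraic program testing.
\newblock {\em Information Processing Letters}, 7(4):193--195, 1978.

\bibitem{Edmonds}
J.~Edmonds.
\newblock Systems of distinct representatives and linear algebra.
\newblock {\em Journal of Research of the National Bureau of Standards},
71B(4):241--245, 1967.

\bibitem{GloverSilverman}
K.~Glover and L.~M. Silverman.
\newblock Characterization of structural controllability.
\newblock {\em IEEE Transactions on Automatic Control}, 21(4):534--537, 1976.

\bibitem{Karp}
R.~M. Karp.
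\newblock Reducibility among combinatorial problems.
\newblock In {\em Complexity of Computer Computations}, pages 85--103. Plenum,
1972.

\bibitem{Lin}
C.-T. Lin.
\newblock Structural controllability.
\newblock {\em IEEE Transactions on Automatic Control}, 19(3):201--208, 1974.

\bibitem{Moothedath}
S.~Moothedath, P.~Chaporkar, and M.~N. Belur.
\newblock A flow-network-based polynomial-time approximation algorithm for the
minimum constrained input structural controllability problem.
\newblock {\em IEEE Transactions on Automatic Control}, 63(9):3151--3158, 2018.

\bibitem{Olshevsky}
A.~Olshevsky.
\newblock Minimal controllability problems.
\newblock {\em IEEE Transactions on Control of Network Systems},
1(3):249--258, 2014. arXiv:1304.3071.

\bibitem{PKA}
S.~Pequito, S.~Kar, and A.~P. Aguiar.
\newblock On the complexity of the constrained input selection problem for
structural linear systems.
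\newblock {\em Automatica}, 62:193--199, 2015. arXiv:1404.0072.

\bibitem{Framework}
S.~Pequito, S.~Kar, and A.~P. Aguiar.
\newblock A framework for structural input/output and control configuration
selection in large-scale systems.
\newblock {\em IEEE Transactions on Automatic Control}, 61(2):303--318, 2016.

\bibitem{Robust}
S.~Pequito, G.~Ramos, S.~Kar, A.~P. Aguiar, and J.~Ramos.
\newblock The robust minimal controllability problem.
\newblock {\em Automatica}, 82:261--268, 2017. arXiv:1401.4209.

\bibitem{Survey}
G.~Ramos, A.~P. Aguiar, and S.~Pequito.
\newblock Structural systems theory: an overview of the last 15 years.
\newblock arXiv:2008.11223, 2020.

\bibitem{Schwartz}
J.~T. Schwartz.
\newblock Fast probabilistic algorithms for verification of polynomial
identities.
\newblock {\em Journal of the ACM}, 27(4):701--717, 1980.

\bibitem{ShieldsPearson}
R.~W. Shields and J.~B. Pearson.
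\newblock Structural controllability of multiinput linear systems.
\newblock {\em IEEE Transactions on Automatic Control}, 21(2):203--212, 1976.

\bibitem{Sontag}
E.~D. Sontag.
\newblock {\em Mathematical Control Theory: Deterministic Finite Dimensional
Systems}.
\newblock Springer, 2nd edition, 1998.

\bibitem{ZhangZhou}
Y.~Zhang and T.~Zhou.
\newblock Structural controllability of a networked dynamic system with LFT
parameterized subsystems.
\newblock arXiv:1806.03479, 2018.

\bibitem{Zippel}
R.~Zippel.
\newblock Probabilistic algorithms for sparse polynomials.
\newblock In {\em EUROSAM '79}, Lecture Notes in Computer Science 72, pages
216--226. Springer, 1979.

\end{thebibliography}

\end{document}
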